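# Conservative Hamiltonian Graph Networks Simulate Stable Tanh Message Passing at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Port-Hamiltonian deep graph networks (PH-DGNs) add damping and forcing to an energy-conserving flow, on the grounds that conservation restricts what a network can compute. We quantify this restriction for tanh networks with linear aggregation. Take any weight-shared network of this kind, of width $d$ and depth $L$, and consider the inputs on which its states and Jacobians are bounded by $\Lambda$. We construct a purely conservative PH-DGN of width $O(d\log L)$, with a convex and time-independent energy, that reproduces its outputs and node-to-node Jacobians to accuracy $\varepsilon$. The weights, the depth and the condition numbers of the full backward sensitivity matrices are polynomial in $d$, $L$, $\Lambda$, $1/\varepsilon$, the degree bound and the size of the original weights. They do not depend on the number of nodes. The construction tolerates polynomially small disturbances, and a polynomial cost is unavoidable. On rings, a continuous-time tanh PH-DGN with constant damping and no forcing carries a bit only over a distance polynomial in its size and in the inverse of the worst-case disturbance level. One fixed network with damping and forcing carries it over every distance.

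## 1 Introduction

Graph networks derived from differential equations are a standard response to the difficulty of moving information between distant nodes (Alon & Yahav, 2021; Di Giovanni et al., 2023). Their common principle is to suppress dissipation, so that signals and gradients survive many layers (Rusch et al., 2022; Gravina et al., 2023). Heilig et al. (2025) build this principle into the PH-DGN, whose conservative core is the Hamiltonian flow of a convex message-passing energy.

The same authors argue that conservation may leave some nonlinear dynamics out of reach, and they add damping and forcing terms, the *ports*, to compensate. They observe that ports help on shortest-path tasks, suggest that counting distances benefits from a varying energy, and conclude that effective propagation needs some forgetting. This raises a basic design question: what can a network with ports do that a conservative one cannot?

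There are good reasons to expect a large gap. A conservative PH-DGN is invertible, its energy is convex, and it uses the same weights at every depth. Its Jacobians are symplectic, so each contracted direction is paired with an equally expanded one. Imitating a contraction directly for $L$ layers therefore makes gradients grow exponentially in $L$.

We show that the gap is nevertheless small. Our contributions, all for tanh activations and linear aggregation, are the following. (i) Every weight-shared network is simulated, on the inputs where it is stable, by a conservative PH-DGN with logarithmic overhead in width and polynomial overhead otherwise. This includes its Jacobians, and the simulation's own gradients stay polynomially conditioned. (ii) In particular, a conservative network of width $O(\log k)$ computes shortest-path distances up to $k$ on all graphs of bounded degree. (iii) Under worst-case disturbances on rings, networks with constant damping and no forcing have polynomially bounded range, while a fixed network with both ports has unbounded range.

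## 2 Conservative Simulation of Message Passing

We consider finite undirected graphs with $n$ nodes and a symmetric aggregation matrix $A$, such as the adjacency or GCN matrix. For vectors, $\|\cdot\|$ is the maximum norm and $|\cdot|$ the Euclidean norm. For matrices, $\|\cdot\|$ is the larger of the maximal absolute row sum and the maximal absolute column sum. This norm is submultiplicative, invariant under transposition, and at least the spectral norm.

A map of node features is *graph-affine* if it has the form
$$(\mathcal Ah)_u=Wh_u+\sum_vA_{uv}Vh_v+b,$$
and *graph-linear* if $b=0$. Transposes of graph-linear maps are graph-linear. Scalar functions act entrywise, and $C$ denotes absolute constants whose value may change.

**Port-Hamiltonian networks.** We use the tanh PH-DGN of Heilig et al. (2025) with block-diagonal weights. Node $u$ has a state $y_u=(p_u,q_u)\in\mathbb R^{2d'}$, and $2d'$ is the width. The energy is
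$$H(p,q)=\mathbf 1^\top\log\cosh(\mathcal S_pp)+\mathbf 1^\top\log\cosh(\mathcal S_qq),\tag{1}$$
where $\mathcal S_p,\mathcal S_q$ are graph-affine with $d'\times d'$ weights that do not depend on time. The dynamics are
$$\dot p=-\nabla_qH-\Gamma\nabla_pH+F(q),\qquad \dot q=\nabla_pH.\tag{2}$$
The damping $\Gamma$ is a constant positive semidefinite matrix acting at each node, and $F$ is the forcing. The network is *conservative* if $\Gamma=0$ and $F=0$. Its layers are then the symplectic Euler steps $p\leftarrow p-\tau\nabla_qH(q)$, $q\leftarrow q+\tau\nabla_pH(p)$.

A *disturbance of level $\eta$* is a measurable term $e(t)$ with $\|e(t)\|\le\eta$, added to the right-hand side of (2).

**Target networks.** The networks to be simulated have $d$ channels and layers
$$h^{(\ell)}=f_\ell(h^{(\ell-1)}),\qquad f_\ell(h)=\mathcal A_{0,\ell}h+\mathcal A_{2,\ell}\tanh(\mathcal A_{1,\ell}h),\qquad f_{\ell+2}=f_\ell.\tag{3}$$
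Here $\mathcal A_{0,\ell},\mathcal A_{1,\ell}$ are graph-affine, $\mathcal A_{2,\ell}$ is graph-linear, and all weights and biases are at most $w$ in absolute value. Allowing two alternating layers accommodates semi-implicit schemes. After padding the width by a constant factor, (3) covers the weight-shared tanh versions of GCN, A-DGN and GraphCON with linear aggregation. It also covers the discretized PH-DGN with constant damping and one-layer tanh forcing.

Write $J_{\ell,\ell'}=\partial h^{(\ell)}/\partial h^{(\ell')}$. An input $X=h^{(0)}$ on a given graph is *$\Lambda$-stable* if
$$\|h^{(\ell)}\|\le\Lambda\quad\text{and}\quad\|J_{\ell,\ell'}\|\le\Lambda\qquad(0\le\ell'\le\ell\le L).$$
This only limits explosion. The target may contract, oversmooth or erase information.

**Conservation is compatible with every stable target.**

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Fix a target (3), a depth $L\ge2$, numbers $w,\Delta,\Lambda\ge1$ and $\varepsilon\in(0,1)$, and put*
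$$P=(d\,w\,\Delta\,L\,\Lambda/\varepsilon)^C.$$
*There are a conservative PH-DGN of width at most $Cd\log_2L$, a node-wise affine encoder $X\mapsto y(0)$, a readout $\pi$ that selects $d$ channels, and times $0<t_1<\dots<t_L\le P$. All weights and biases are bounded by $P$. For every graph with $\|A\|\le\Delta$ and every $\Lambda$-stable input $X$:*

1. *For $1\le\ell\le L$,*
$$\|\pi y(t_\ell)-h^{(\ell)}\|\le\varepsilon,\qquad\left\|\frac{\partial\,\pi y(t_\ell)}{\partial X}-\frac{\partial h^{(\ell)}}{\partial X}\right\|\le\varepsilon .$$
2. *For $0\le s\le t\le t_L$, all singular values of $\partial y(t)/\partial y(s)$ lie in $[1/P,P]$.*
3. *The first bound in part 1 persists under every disturbance of level $1/P$.*
4. *Parts 1 and 2 hold for the symplectic Euler network with any step $\tau\le1/P$, with times rounded down to multiples of $\tau$.*

The proof is in Appendix B.1. One set of weights serves all graph sizes, and $P^2$ layers suffice.

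Part 2 concerns the Jacobian of the whole state, because a single node's block can vanish. On one edge, with identity weights and zero biases, the linearization at $y=0$ has frequencies $4$ and $0$. The block $\partial y_u(t)/\partial y_u(0)$ is the average of the two corresponding rotations, which is zero at $t=\pi/4$. So the node-wise lower bound stated in Theorem 2.3 of Heilig et al. (2025) does not hold in general, and we do not use it.

The construction has three ingredients.

* **Uncomputation with an echo.** Following Bennett (1989), intermediate states are uncomputed instead of erased, which needs $O(\log L)$ registers. A perturbed work register would still leak into the result, and such leaks can compound across the levels of the recursion. We evaluate each stage twice, with opposite signs on the work register, and the leak cancels to first order.
* **Signed operations from convex ones.** A pair of log-cosh units swept through its active range applies a convex kick. A sixth-order relation between two such kicks supplies their inverses.
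* **Clocks inside the energy.** The recursion is scheduled by $O(\log L)$ periodic signals. We generate them by high-energy oscillators that are themselves of the form (1), and whose sensitivity grows only linearly in time.

**What the ports add.** Consider graph transfer on the ring with $2k\ge4$ nodes, with sum or GCN aggregation. The source is node $0$ and the target is node $k$. All other nodes, including the target, start from one common state. The source starts from one of two states, according to a binary label.

The network *transfers the label at level $\eta$* if the two labels never produce the same trajectory at the target, whichever disturbances of level $\eta$ act in the two runs. Any successful readout requires this, even one that sees all depths.

**Theorem 2.2.** *Let $F=0$ and $0<\eta\le1$. Let $S\ge2$ bound the width and the absolute values of all weights, biases, entries of $\Gamma$ and initial coordinates. If the flow (2) transfers the label at level $\eta$, then $k\le(S/\eta)^C$ for an absolute constant $C$.*

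**Theorem 2.3.** *There is a PH-DGN of width $2$, with sum aggregation, constant damping and a one-hidden-layer tanh forcing, that transfers the label at level $10^{-3}$ for every $k\ge2$. The sign of $q_k(t)-\tfrac12$ gives the label at all times $t\ge20k$.*

The proofs are in Appendices B.2 and B.3.

## 3 Consequences for Long-Range Tasks

### 3.1 Arbitrary tanh networks

An $L$-layer network with unshared layers of the form (3) is part of a shared network of width $d(L+1)$, namely
$$(h_0,\dots,h_L)\mapsto(h_0,f_1(h_0),\dots,f_L(h_{L-1})).$$
All inputs with $\|X\|\le1$ are $\Lambda$-stable for some $\Lambda$ depending only on $d,w,\Delta,L$. Theorem 2.1 therefore gives a qualitative statement with no stability or weight-sharing assumption.

**Corollary 3.1.** *Every finite network with layers of the form (3), shared or not, is a limit of conservative PH-DGNs with affine encoder and readout. Outputs and input Jacobians converge uniformly over all graphs with $\|A\|\le\Delta$ and all $\|X\|\le1$.*

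Thus any pattern of cross-node sensitivities attained by such a network is attained approximately by a conservative one. This includes vanishing sensitivities, so conservation alone gives no lower bound on the sensitivity of a readout.

### 3.2 Shortest paths

**Corollary 3.2.** *For $k\ge2$ and $\Delta\ge1$ there is a conservative PH-DGN with sum aggregation, width $O(\log k)$, and weights and depth at most $(k\Delta)^C$, with the following property. On every graph of maximum degree at most $\Delta$, given the indicator of a source set, it outputs at each node $u$ the value $\min\{\operatorname{dist}(u,\mathrm{sources}),k\}$ to within $1/4$.*

Counting distances therefore does not require the energy to change. The same example shows that the cost in Theorem 2.1 has the right form.

**Corollary 3.3.** *There are a fixed target with $d=\Lambda=1$ and $\Delta=2$, and a constant $c>0$, such that for all large $L$ any $P$ for which the conclusions of Theorem 2.1 hold with $\varepsilon=1/4$ satisfies $P\ge L^c$.*

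Both corollaries are proved in Appendix B.4.

## 4 Related Works

**Expressivity of Hamiltonian networks.** Galimberti et al. (2023) derive non-vanishing gradients from symplecticity. Zakwan et al. (2023) prove universal approximation for Hamiltonian networks whose weights and structure matrix change from layer to layer, and whose energy has an extra linear term. SympNets (Jin, Zhang et al., 2020) also compose different layers, without a convexity constraint. Lanthaler et al. (2023) prove universality of layered oscillators and use a hierarchy of masses to obtain one-way coupling. Our heavy clocks are a version of that idea. Tao (2017) characterizes the compact nonsingular flows that embed in a potential well with an unrestricted potential. He also records the classical cotangent lift, which we use for individual instructions. To our knowledge, no earlier result gives a polynomial simulation by a single convex, conserved energy, with control of the Jacobians and uniformly in the graph size.

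**Reversible computation.** The recursion in our register program is due to Bennett (1989), and our instructions are the additive couplings of reversible networks (Gomez et al., 2017). Cancelling the contents of a work register by repeated evaluation goes back to Ben-Or & Cleve (1992) and is central to Cook & Mertz (2024). We use a first-order version of it to control derivatives. MacKay et al. (2018) discuss the need for forgetting in reversible recurrent networks. Theorem 2.2 is close in spirit to the limits on noisy reversible circuits of Aharonov et al. (1996), and to the obstructions for measure-preserving systems of Cotler & Rezchikov (2024). Its proof uses convexity of the energy and allows damping.

**Long-range propagation.** Di Giovanni et al. (2023) bound cross-node sensitivity from above. Ceni et al. (2025) obtain exact formulas and lower bounds by making the recurrence linear. Theorem 2.1 transfers such guarantees, up to $\varepsilon$, from any stable target of the form (3) to a conservative network.

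## 5 Conclusions

For stable tanh message passing at a prescribed depth, removing the ports costs at most a logarithmic factor in width and polynomial factors in depth, weights, conditioning and precision. On rings under worst-case disturbances, the ports provide something that no conservative or constantly damped network does: one set of weights that works at every distance.

These results concern representation and say nothing about what training finds. The exponents are large and we have not optimized them. We do not know whether the factor $\log L$ in the width is necessary, or how Theorem 2.2 changes under random disturbances.

## References

- D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028, 1996.
- U. Alon, E. Yahav. On the bottleneck of graph neural networks and its practical implications. ICLR, 2021.
- M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
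- C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.
- A. Ceni, A. Gravina, C. Gallicchio, D. Bacciu, C.-B. Schönlieb, M. Eliasof. Message-passing state-space models. arXiv:2505.18728, 2025.
- J. Cook, I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. STOC, 2024.
- J. Cotler, S. Rezchikov. Computational dynamical systems. arXiv:2409.12179, 2024.
- F. Di Giovanni, L. Giusti, F. Barbero, G. Luise, P. Liò, M. Bronstein. On over-squashing in message passing neural networks. ICML, 2023.
- C. Galimberti, L. Furieri, L. Xu, G. Ferrari-Trecate. Hamiltonian deep neural networks guaranteeing nonvanishing gradients by design. *IEEE Trans. Automat. Control* 68, 2023.
- A. Gomez, M. Ren, R. Urtasun, R. Grosse. The reversible residual network. NeurIPS, 2017.
- A. Gravina, D. Bacciu, C. Gallicchio. Anti-symmetric DGN. ICLR, 2023.
- S. Heilig, A. Gravina, A. Trenta, C. Gallicchio, D. Bacciu. Port-Hamiltonian architectural bias for long-range propagation in deep graph networks. ICLR, 2025. arXiv:2405.17163.
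- P. Jin, Y. Tang, A. Zhu. Unit triangular factorization of the matrix symplectic group. *SIAM J. Matrix Anal. Appl.* 41, 2020.
- P. Jin, Z. Zhang, A. Zhu, Y. Tang, G. Karniadakis. SympNets. *Neural Networks* 132, 2020.
- S. Lanthaler, T. K. Rusch, S. Mishra. Neural oscillators are universal. NeurIPS, 2023.
- M. MacKay, P. Vicol, J. Ba, R. Grosse. Reversible recurrent neural networks. NeurIPS, 2018.
- T. K. Rusch, B. Chamberlain, J. Rowbottom, S. Mishra, M. Bronstein. Graph-coupled oscillator networks. ICML, 2022.
- T. Tao. On the universality of potential well dynamics. arXiv:1707.02389, 2017.
- M. Zakwan, M. d'Angelo, G. Ferrari-Trecate. Universal approximation property of Hamiltonian deep neural networks. arXiv:2303.12147, 2023.

## A Auxiliary Results

The *propagators* of a trajectory are the Jacobians $\Phi(t,s)$ of the flow from time $s$ to time $t\ge s$ along it. We write $\mathrm D$ for the derivative in the state.

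### A.1 Perturbation of a well-conditioned trajectory

**Lemma A.1.** *Let $K\ge1$, and work on a time interval of length at most $K$.*

*(a) Suppose a linear system has propagators of norm at most $K$. Changing its coefficient matrix by at most $\theta\le1/(2K^2)$ changes the propagators by at most $2K^3\theta$.*

*(b) Let $\dot\xi=Z(t,\xi)$ have propagators of norm at most $K$. Within distance $1$ of $\xi(t)$, suppose that $\mathrm DZ$ is $K$-Lipschitz and that*
$$\|\tilde Z-Z\|,\ \|\mathrm D\tilde Z-\mathrm DZ\|\le\delta\le1/(6K^5).$$
*Then the trajectory of $\tilde Z$ with the same initial value stays within $2K^2\delta$ of $\xi$. Its propagators differ from those of $\xi$ by at most $6K^6\delta$.*

*The same holds for recursions $\xi_{i+1}=\xi_i+\tau Z(i,\xi_i)$, with each step counted as time $\tau$.*

*Proof.* (a) Duhamel's formula gives $\|\tilde\Phi-\Phi\|\le K^2\theta\sup\|\tilde\Phi\|$. Hence $\sup\|\tilde\Phi\|\le2K$, and the claim follows.

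(b) The difference $r$ of the trajectories solves the linearized equation with an inhomogeneity of norm at most $\delta+K\|r\|^2$. As long as $\|r\|\le2K^2\delta$, we get
$$\|r\|\le K^2(\delta+4K^5\delta^2)<2K^2\delta,$$
so the bound is never reached. The two linearized equations then differ by at most $3K^3\delta$, and (a) applies. For recursions, replace integrals by sums and continuity by induction. ∎

### A.2 Clocks

The *ideal clock* of radius $\rho$ is the motion $\dot\alpha=\operatorname{sign}\beta$, $\dot\beta=-\operatorname{sign}\alpha$ on the square $|\alpha|+|\beta|=\rho$. Each coordinate is a triangle wave with slopes $\pm1$ that changes sign under a time shift by $2\rho$.

**Lemma A.2.** *There is an absolute $c>0$ such that the following holds. Let $1\le\rho\le K$ and $1/\mu\le\delta\le c/K^2$. On $[0,K]$ let*
$$\dot\alpha=\tanh\mu\beta+r_1(t),\qquad\dot\beta=-\tanh\mu\alpha+r_2(t),\qquad\|r(t)\|\le\delta,$$
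*with $|\alpha(0)|+|\beta(0)|=\rho$. Then:*

*(a) The solution stays within $C\delta K^2$ of the ideal clock with the same initial value.*

*(b) With $\lambda(x)=\mu\operatorname{sech}^2\mu x$, the system*
$$\dot\xi=M\xi,\qquad M=\begin{pmatrix}0&\lambda(\beta)\\-\lambda(\alpha)&0\end{pmatrix},$$
*has propagators of norm at most $CK$.*

*Proof.* (a) The function $\mu^{-1}(\log\cosh\mu\alpha+\log\cosh\mu\beta)$ changes at rate at most $2\delta$, and it is within $2/\mu$ of $\varrho=|\alpha|+|\beta|$. Thus $\varrho=\rho+O(\delta K)$, and in particular $\varrho\ge3/4$.

Let $\vartheta$ be the phase, measured in time units of the ideal clock, of the radial projection $\rho(\alpha,\beta)/\varrho$. In the first quadrant $\vartheta=\rho\alpha/(\alpha+\beta)$, and in every quadrant
$$\dot\vartheta=\rho\,(\beta\dot\alpha-\alpha\dot\beta)/\varrho^2.$$
Since $x\tanh\mu x=|x|+O(1/\mu)$, we obtain $\dot\vartheta=1+O(\delta K)$. This proves (a).

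(b) We first show that $\int_0^K\|M\|\,dt\le CK$. Integrating
$$\tfrac{d}{dt}(\beta\tanh\mu\alpha)=\lambda(\alpha)\beta\dot\alpha+\dot\beta\tanh\mu\alpha$$
gives $\int_0^K\lambda(\alpha)\beta\dot\alpha\,dt\le CK$. If $|\alpha|\le1/4$, then $|\beta|\ge1/2$ and $\beta\dot\alpha\ge1/4$. Otherwise $\lambda(\alpha)\le4\mu e^{-\mu/2}\le C\delta$ and $|\beta\dot\alpha|\le CK$. In both cases
$$\lambda(\alpha)\le4\lambda(\alpha)\beta\dot\alpha+C\delta K.$$
So $\int\lambda(\alpha)\le CK$, and the same argument applies to $\lambda(\beta)$.

The vector $v=(\tanh\mu\beta,-\tanh\mu\alpha)$ satisfies $1/2\le|v|\le2$ and $\dot v=M(v+r)$. Let $v^*$ be orthogonal to $v$ with $\det(v,v^*)=1$. Write a solution of unit initial length as $\xi=c_1v+c_2v^*$, so that $c_2=\det(v,\xi)$. Since $M$ is traceless,
$$\dot c_2=\det(Mr,\xi),\qquad\dot c_1v=c_2(Mv^*-\dot v^*)-c_1Mr-\dot c_2v^*.$$
Also $|\dot v^*|\le C\|M\|$. With $\Xi=\sup|\xi|$, integration gives
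$$|c_2|\le C+C\delta K\Xi,\qquad|c_1|\le CK+C\delta K^2\Xi.$$
For small $c$ this implies $\Xi\le CK$. ∎

## B Proofs of the Main Statements

### B.1 Proof of Theorem 2.1

Here *polynomial* means bounded by an absolute power of $dw\Delta L\Lambda/\varepsilon$. We choose parameters $1/\nu$, $R$ and $\mu$ in this order, each polynomial.

The nonlinear terms below have the form $\mathcal B_1\varphi(\mathcal B_2\xi+b)$, with Jacobian $\mathcal B_1\operatorname{diag}(\varphi')\mathcal B_2$. The norm and Lipschitz constant of this Jacobian are controlled by $\|\mathcal B_1\|$, $\|\mathcal B_2\|$ and bounds on $\varphi',\varphi''$. For this reason no estimate depends on $n$.

**Step 0: smoothing the activation.** For $0<\nu\le1$ put
$$\psi(s)=\frac1{2\nu}\int_{-\nu}^{\nu}\tanh(s+g)\,dg,$$
and let $\Psi$ be an antiderivative of $\psi$. The functions $\psi$ and $\tanh$, and their derivatives, differ by $O(\nu)$. Apply Lemma A.1 with $\tau=1$. For a suitable polynomial $1/\nu$, replacing $\tanh$ by $\psi$ in (3) changes every $h^{(\ell)}$ and $J_{\ell,\ell'}$ by at most $\varepsilon/4$. From now on $f_\ell$, $h^{(\ell)}$ and $J_{\ell,\ell'}$ refer to this smoothed target, for which $X$ is $2\Lambda$-stable.

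**Step 1: a well-conditioned register program.** Let $m=\lceil\log_2L\rceil$. We use registers $x,z,a_1,\dots,a_m\in\mathbb R^{nd}$ and two kinds of instruction.

* A *call with label $\ell$* is $z\leftarrow z+f_\ell(x)$.
* A *shuffle* permutes $x$, $z$ and one $a_j$, and multiplies them by factors in $\{\pm1,\pm2,\pm\frac12\}$.

For $\ell$ a multiple of $2^j$ we define a program $\mathsf P_{j,\ell}$ whose only net effect is to add a function $\phi_{j,\ell}(x,a_1,\dots,a_j)$ to $z$. The program $\mathsf P_{0,\ell}$ is the call with label $\ell+1$.

For $j\ge1$ write $\phi_1=\phi_{j-1,\ell}$ and $\phi_2=\phi_{j-1,\ell+2^{j-1}}$, suppressing the unchanged arguments $a_1,\dots,a_{j-1}$. The program $\mathsf P_{j,\ell}$ has five lines:
$$\begin{aligned}
&1.\quad a_j\leftarrow a_j+\phi_1(x)\\
&2.\quad z\leftarrow z+\tfrac12\phi_2(a_j)\\
&3.\quad a_j\leftarrow-a_j+2\phi_1(x)\\
&4.\quad z\leftarrow z+\tfrac12\phi_2(a_j)\\
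&5.\quad a_j\leftarrow-a_j+\phi_1(x).
\end{aligned}$$
Each line consists of an opening shuffle, a program of level $j-1$, and a closing shuffle that undoes the permutation. For example, line 3 exchanges $z$ and $a_j$, multiplies the new $z$ by $-\frac12$, runs $\mathsf P_{j-1,\ell}$, doubles $z$ and exchanges back.

The register $a_j$ is restored, and
$$\phi_{j,\ell}=\tfrac12\phi_2(\phi_1(x)+a_j)+\tfrac12\phi_2(\phi_1(x)-a_j).$$
This is even in $a_j$. By induction,
$$\phi_{j,\ell}(x,0)=f_{\ell+2^j}\circ\dots\circ f_{\ell+1}(x),\qquad\partial_a\phi_{j,\ell}(x,0)=0.\tag{4}$$

Run $\mathsf P_{m,0}$ from $x=X$ with all other registers zero, and stop after the first call with label $L$. Every subprogram $\mathsf P_{j,\ell}$ starts with $x=h^{(\ell)}$ and $a_1=\dots=a_j=0$. Labels first appear in increasing order.

The first call with label $\ell$ is reached through lines 1 and 2 only, and these lines pass on a zero register $z$ if they receive one. So this call leaves $z=h^{(\ell)}$. This is an identity in $X$, so it also holds for derivatives in $X$.

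*Claim.* Along this run, the register values, the Jacobian of every initial segment, and the inverse of that Jacobian are polynomially bounded.

An initial segment ends inside one subprogram $\mathsf P_{j,\ell_j}$ for each level $j$ down to some lowest level. It is therefore a concatenation of at most $15m$ items, each a shuffle or a complete subprogram. An item at most doubles the register values or adds at most $2\Lambda$ to them. This bounds the values.

For the Jacobian, give $x$ the tag $0$, give $z$ the tag $2^m$, and give $a_j$ the tag $\ell_j+2^{j-1}$ at each of these levels. Shuffles move tags together with contents. Each complete subprogram $\mathsf P_{i,\ell}$ in our list then finds the tags $\ell$ and $\ell+2^i$ on $x$ and $z$. By (4), its Jacobian is the identity plus the single block $J_{\ell+2^i,\ell}$ from $x$ to $z$, and $\ell+2^i\le L$.

Replace each such block by the number $1$. Each item becomes a scalar matrix that has norm at most $2$, as does its inverse. By the chain rule $J_{\ell'',\ell'}J_{\ell',\ell}=J_{\ell'',\ell}$, every nonzero block of the segment's Jacobian is an entry of the product of these scalar matrices times a *single* matrix $J_{\ell',\ell}$ or the identity. The same holds for the inverse. Both norms are therefore at most $2^{15m}\cdot2\Lambda$, which proves the claim.

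*Schedule.* Number the calls of $\mathsf P_{m,0}$ by $r=0,\dots,5^m-1$. Round $r$ consists of opening shuffles for levels $m,\dots,1$, the call, and closing shuffles for levels $1,\dots,m$, subject to these rules:

* At level $j$, the opening shuffle of line $i$ is executed exactly when $r\equiv(i-1)5^{j-1}\pmod{5^j}$.
* Its closing shuffle is executed exactly when $r\equiv i5^{j-1}-1\pmod{5^j}$.
* The call applies $f_1$ if $r\equiv0,2,4\pmod5$, and $f_2$ otherwise.

Thus the program cycles through a fixed list of $10m+5$ instructions. Each is enabled on one residue class of rounds modulo a power of $5$.

**Step 2: instructions as products of convex kicks.** Give every register a position and a momentum in $\mathbb R^{nd}$, and add an auxiliary pair $(q_0,p_0)$. Contents are stored in the positions. All momenta and the auxiliary pair start at zero.

The *kick* with potential $U(q)$ is $p\leftarrow p-\nabla U(q)$, and the kick with potential $U(p)$ is $q\leftarrow q+\nabla U(p)$. A *pulse* is a kick with potential
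$$\tfrac12|s|^2\qquad\text{or}\qquad\tfrac1{2\nu}|s|^2\pm\tfrac12\mathbf 1^\top\Psi(s),\tag{5}$$
where $s\in\mathbb R^{nd}$ is a graph-affine function of the positions alone or of the momenta alone.

*Negative squares.* Let $s$ depend on the register positions $q'$, whose momenta we call $p'$. Let $\mathsf S$ and $\mathsf T$ be the pulses with potentials $\frac12|p_0|^2$ and $\frac12|q_0+s|^2$. Both leave $q'$ and $p'-(\mathrm Ds)^\top p_0$ unchanged. On the remaining coordinates $(q_0+s,\,p_0)$ they act by
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$
The product of these matrices has trace and determinant $1$, so it has order six. Hence $\mathsf T^{-1}=(\mathsf S\mathsf T)^5\mathsf S$, and the kick with potential $-\frac12|q_0+s|^2$ is a product of pulses.

Potentials add under composition of position kicks, and
$$-\tfrac12|q_0+s|^2-\tfrac12|q_0-s|^2+|q_0|^2=-|s|^2.$$
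So the kicks with potentials $\pm|s|^2$, and then those with potentials $\pm\frac12\mathbf 1^\top\Psi(s)$, are products of $O(1)$ pulses. These products fix $(q_0,p_0)$. The same holds for functions of the momenta.

*Shuffles.* Every real symplectic matrix is a finite product of upper and lower block shears with symmetric off-diagonal blocks (see Jin, Tang & Zhu, 2020). Each such shear is a kick whose potential is a signed sum of squares. So any fixed symplectic $6\times6$ matrix, applied to three registers identically in each node and channel, is a product of $O(1)$ pulses. We implement a shuffle $B$ by $(q,p)\mapsto(Bq,B^{-\top}p)$.

*Calls.* For a layer $f(\chi)=\mathcal A_0\chi+\mathcal A_2\psi(\mathcal A_1\chi)$ define
$$\begin{aligned}U(\chi,\zeta)={}&\tfrac14|\zeta+\mathcal A_0\chi|^2-\tfrac14|\zeta-\mathcal A_0\chi|^2\\&+\tfrac12\mathbf 1^\top\Psi(\mathcal A_1\chi+\mathcal A_2^\top\zeta)-\tfrac12\mathbf 1^\top\Psi(\mathcal A_1\chi-\mathcal A_2^\top\zeta).\end{aligned}$$
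This is odd in $\zeta$, and $\nabla_\zeta U(\chi,0)=f(\chi)$. Apply the quarter turn $(q_z,p_z)\mapsto(p_z,-q_z)$, then the kick with potential $U(q_x,q_z)$, then the inverse quarter turn. The result is
$$q_z\leftarrow q_z+\nabla_\zeta U(q_x,p_z),\qquad p_x\leftarrow p_x-\nabla_\chi U(q_x,p_z).$$
At zero momenta this performs the call and leaves the momenta zero. By oddness, its Jacobian there is $\operatorname{diag}(B,B^{-\top})$, where $B$ is the Jacobian of the call.

The program is now a cyclic list of $O(m)$ pulses with polynomial weights, each enabled on one residue class. At the end of any instruction, the Jacobian of the run so far is $\operatorname{diag}(B,B^{-\top})$ on the registers and the identity on the auxiliary pair. Here $B$ is the Jacobian of the corresponding segment in Step 1.

**Step 3: pulses from driven log-cosh units.** Let $\xi$ collect all the coordinates introduced so far. For pulse $i$, with argument $s_i$, introduce a scalar signal $g_i$, and put
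$$E(\xi,g)=\sum_i\mathbf 1^\top\big[\log\cosh(s_i+g_i)+\log\cosh(s_i-g_i)\big].\tag{6}$$
The derivative of a summand in $s$ is
$$\kappa(s,g)=\tanh(s+g)+\tanh(s-g)=\frac{2\sinh2s}{\cosh2s+\cosh2g}.$$
It is even in $g$, has the sign of $s$, and is increasing in $s$. Moreover,
$$\int_{\mathbb R}\kappa\,dg=4s,\qquad\int_{-\nu}^{\nu}\kappa\,dg=4\nu\psi(s),\qquad|\kappa|+|\partial_s\kappa|\le Ce^{2|s|-2|g|}.\tag{7}$$

For the first potential in (5), let $\omega(g)=\frac14$. For the second, let
$$\omega(g)=\tfrac1{4\nu}\pm\tfrac1{8\nu}\mathbf 1_{\{|g|<\nu\}}.$$
By (7), $\int\kappa(s,g)\,\omega(g)\,dg$ is the $s$-gradient of the potential in each case. Also $\frac18\le\omega\le1/\nu$.

Let $R\ge2$. In every round, give each pulse its own time slot of length $2R/\nu$. The signal $g_i(t)$ rests at $R$ or $-R$, except in the slots in which pulse $i$ is enabled. There it sweeps to the opposite value with speed $1/\omega(g_i)$. Let $t_\ell$ be the time at which the first call with label $\ell$ is completed.

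Define a *reference* vector field as follows. It is zero outside the sweeps. During a sweep it is the Hamiltonian field of the single active term of (6), with the missing tail $\int_{|g|>R}\kappa\,\omega\,dg$ added to $\kappa$ at a uniform rate. The argument $s_i$ is constant during its own sweep, so the reference flow executes each pulse exactly.

Any part of a sweep is a kick whose $s$-gradient is at most $4|s|/\nu$ in each coordinate and has derivative at most $4/\nu$. Every reference propagator is a product of the Jacobian of an initial segment, the inverse of another, and $O(1)$ Jacobians of such kicks or their inverses.

By Steps 1 and 2, there is therefore a polynomial $K_0$, *independent of $R$*, that bounds:

* the reference propagators;
* the Lipschitz constant of the derivative of the reference field;
* all $\|s_i\|$ within distance $1$ of the reference trajectory.

We may also assume that the $5^m$ rounds last at most $K=K_0R$ in total.

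Now drive the full energy (6) with node-dependent signals that are within $\theta$ of the $g_i(t)$. By (7), near the reference trajectory the resulting field and its derivative differ from the reference ones by at most
$$K_0^C\big(e^{2K_0-2R}+\theta\big).$$
Since $K$ is only linear in $R$, we can choose polynomial $R$ and $1/\theta$ so that Lemma A.1 applies with errors at most $\varepsilon/4$. We conclude:

> (∗) For any signals within $\theta$ of the $g_i$, the driven trajectory and its propagators are within $\varepsilon/4$ of the reference ones on $[0,t_L]$.

**Step 4: generating the signals.** Extend the schedule periodically in time, and let $\Theta_i$ be the time between consecutive sweeps of $g_i$. Then $g_i(t+\Theta_i)=-g_i(t)$. The signal is continuous and piecewise linear, with slopes at most $8$ and at most four corners modulo $\Theta_i$.

A triangle wave from the ideal clock of radius $\Theta_i/2$ has the same antiperiodicity and one corner modulo $\Theta_i$. Subtract from $g_i$ at most four such waves, with coefficients at most $8$ in absolute value, so as to remove its corners. The remainder is affine and antiperiodic, hence zero.

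For each of these waves, add at every node a position $\sqrt\mu\,\alpha$ and a momentum $\sqrt\mu\,\beta$, with energy
$$\log\cosh\mu\alpha+\log\cosh\mu\beta.$$
Initialize $(\alpha,\beta)$ so that the ideal clock produces the wave in $\alpha$ if $s_i$ depends on positions, and in $\beta$ if $s_i$ depends on momenta. In (6), replace $g_i$ at each node by the corresponding linear combination of that node's clock coordinates.

Let $H$ be the sum of (6) and the clock energies. Every log-cosh argument is graph-affine in the positions alone or in the momenta alone. There are $O(dm)$ coordinates and $O(dm)$ units per node. After padding with zero rows and unused coordinates, $H$ has the form (1), with width $O(d\log L)$. The encoder writes $X$ into $q_x$ and sets the clocks, and $\pi$ reads $q_z$. None of this depends on the graph.

Hamilton's equations for a clock are
$$\dot\alpha=\tanh\mu\beta+\mu^{-1}\partial_\beta E,\qquad\dot\beta=-\tanh\mu\alpha-\mu^{-1}\partial_\alpha E.$$
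Whatever $\xi$ does, $|\partial_\alpha E|,|\partial_\beta E|\le16d$. Lemma A.2 applies with $\delta=16d/\mu$. For a large enough polynomial $\mu$, all realized signals are within $\theta$ of the $g_i$, so (∗) holds for them. This proves the first bound in part 1.

In the coordinates $(\xi,(\alpha,\beta))$, the linearized equation of the whole system has coefficient matrix
$$\begin{pmatrix}M_{\rm data}&M_{\rm drive}\\0&M_{\rm clock}\end{pmatrix}+\mu^{-1}M_{\rm back}.$$
Here $M_{\rm data}$ is the linearization of the driven system with the realized signals, and $M_{\rm clock}$ is block diagonal with the blocks of Lemma A.2(b). The matrices $M_{\rm drive}$ and $M_{\rm back}$ consist of second derivatives of $E$, so they have polynomial bounds independent of $\mu$.

By (∗), Lemma A.2(b) and Duhamel's formula, the triangular system has propagators with a polynomial bound independent of $\mu$. Enlarge $\mu$ polynomially. By Lemma A.1(a), the last term then changes these propagators by at most $\varepsilon/4$.

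The initial clock values do not depend on $X$. So $\partial\pi y(t_\ell)/\partial X$ is a sub-block of the $\xi\xi$ block of the propagator, and the second bound in part 1 follows. The total error so far is at most $3\varepsilon/4$.

Returning to the canonical clock coordinates multiplies norms by at most $\sqrt\mu$. All propagators thus have polynomial spectral norm. They are symplectic, so their singular values come in reciprocal pairs. This proves part 2.

**Step 5: disturbances and discretization.** The flow just constructed has polynomial duration, weights and propagators. Lemma A.1(b), applied to the added term $e(t)$, gives part 3 for a large enough polynomial $P$.

For part 4, write both the exact time-$\tau$ map and the symplectic Euler step as $y\mapsto y+\tau Z(y)$. For polynomially small $\tau$, both maps $Z$ agree with the Hamiltonian field in value and derivative up to $\tau$ times a polynomial. Both have polynomially Lipschitz derivatives. The discrete form of Lemma A.1 therefore applies.

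Rounding $t_\ell$ adds an error of $\tau$ times a polynomial. The Euler step is symplectic, so the pairing of singular values persists. Taking $P$ large enough completes the proof. ∎

### B.2 Proof of Theorem 2.2

We construct disturbances that bring the network to rest before the label arrives. In this proof, *polynomial* refers to $S/\eta$, and no bound depends on $k$.

Write (2) as $\dot y=\mathcal K\nabla H(y)$, where $v^\top\mathcal Kv\le0$ for all $v$. Let $G\ge1$ be a polynomial bound on $\|\mathcal K\|$, $\|\nabla H\|$, $\|\nabla^2H\|$, the width, the initial coordinates, and the energy per node when all nodes are in the common initial state. Put $\theta=\eta/(8G)$.

Let $y$ be the run for one of the labels. Let $\bar y$ be the comparison run in which the source also starts from the common state. By symmetry, $\bar y$ is the same at all nodes.

*Stage 1.* Both runs follow
$$\dot y=(\mathcal K-\theta I)\nabla H(y),$$
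which uses a disturbance of level $\eta/8$. The energy per node of $\bar y$ is nonnegative and decreases at rate at least $\theta\|\nabla H(\bar y)\|^2$. So at some time $t_1\le G/\theta^3$, the vector $\bar g=\nabla H(\bar y(t_1))$ satisfies $\|\bar g\|\le\theta$.

*Stage 2.* After $t_1$, both runs follow
$$\dot y=(\mathcal K-\theta I)(\nabla H(y)-\bar g).$$
This uses a disturbance of level at most $3\eta/8$, and $\bar y$ is now at rest.

In both stages, the velocity of a node depends only on nodes within distance $2$, and the field has a Jacobian of norm at most $2G^2$. Apply Gronwall's inequality to $\max_ue^{\operatorname{dist}(u,0)}\|y_u-\bar y_u\|$. Since $2e^2<15$,
$$\|y_u(t)-\bar y_u(t)\|\le2G\exp\big(15G^2t-\operatorname{dist}(u,0)\big).\tag{8}$$
Speeds in Stage 1 are at most $2G^2$, so also $\|y(t_1)-\bar y(t_1)\|\le2G+4G^2t_1$. Use this bound within distance $15G^2t_1$ of the source, and (8) elsewhere. A ring has at most two nodes at each distance, so $|y(t_1)-\bar y(t_1)|^2$ is polynomial.

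By convexity, the relative energy
$$H(y)-H(\bar y)-\bar g^\top(y-\bar y)$$
is nonnegative. At time $t_1$ it is at most $\frac G2|y-\bar y|^2$. During Stage 2 it decreases at rate at least $\theta\|\nabla H(y)-\bar g\|^2$. Hence $\|\nabla H(y(t_2))-\bar g\|\le\theta$ at some polynomial time $t_2\ge t_1$.

*Stage 3.* After $t_2$, hold $y$ fixed with the disturbance $-\mathcal K\nabla H(y(t_2))$. Its level is at most $2G\theta=\eta/4$.

By (8) and the locality of the field, the difference $y_k-\bar y_k$ at the target and its time derivative are bounded for all $t\ge0$ by
$$\sigma=30G^3\exp(15G^2t_2-k).$$
Replace $y_k(t)$ by $\bar y_k(t)$, leaving all other nodes unchanged. The new curve has the same initial value. It solves (2) with a disturbance of level at most
$$3\eta/8+(1+G^2)\sigma,$$
which is below $\eta$ once $k$ exceeds a polynomial.

The curve $\bar y$ does not depend on the label. Both labels can therefore produce the same trajectory at the target. ∎

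### B.3 Proof of Theorem 2.3

Take $H=\sum_u\log\cosh p_u$, $\Gamma=\gamma=10^4$ and $F=\gamma\phi$, where
$$\phi_u(q)=\tfrac18\Big(1+\tanh\big(20(q_{u-1}+q_u+q_{u+1}-\tfrac12)\big)\Big)-\tfrac14\tanh q_u.$$
Then $\|\phi\|\le\frac12$, and $\phi$ is $8$-Lipschitz. All coordinates start at zero, except that the source position equals the label, $0$ or $1$. The equations are
$$\dot q=\tanh p+e_q,\qquad\dot p=\gamma(\phi(q)-\tanh p)+e_p.$$
Since $\tanh1>0.76$, we have $\|p\|\le1$ at all times. The variable $r=q+p/\gamma$ therefore satisfies
$$\|r-q\|\le10^{-4},\qquad\dot r=\phi(r)+e',\qquad\|e'\|\le0.003.$$

We have $\frac14\tanh0.1>0.024$. So $\dot r_u>0$ whenever $r_u=-0.1$, and all coordinates stay above $-0.1$.

For label $0$, as long as all coordinates are at most $0.1$, the first term of $\phi_u$ is at most $\frac18(1-\tanh4)<10^{-4}$. So $\dot r_u<0$ at $r_u=0.1$, and $\|r\|\le0.1$ forever.

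For label $1$, suppose that $u$ or one of its neighbors has value at least $0.9$. Then $r_{u-1}+r_u+r_{u+1}\ge0.7$. Whenever $r_u\le1$, this gives
$$\dot r_u\ge\tfrac18(1+\tanh4)-\tfrac14\tanh1-0.003>0.05.$$
A node that reaches $0.9$ thus stays at or above it, and its neighbors reach $0.9$ within time $20$. Hence $r_k(t)\ge0.9$ for $t\ge20k$. ∎

### B.4 Proofs of Corollaries 3.2 and 3.3

Let $A$ be the adjacency matrix. Start from the indicator $s$ of the sources and from $c=0$, and iterate the simultaneous update
$$s\leftarrow\tfrac12\Big(1+\tanh\big(\lambda(s+As-\tfrac12)\big)\Big),\qquad c\leftarrow c+1-s.$$
This is a target (3) with $d=2$.

Suppose $s^{(\ell)}$ is within $1/(8(\Delta+1))$ of the indicator of $\{\operatorname{dist}\le\ell\}$. Then every argument of $\tanh$ has absolute value at least $3\lambda/8$. So $s^{(\ell+1)}$ is within $e^{-3\lambda/4}$ of the next indicator, and
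$$\|\partial s^{(\ell+1)}/\partial s^{(\ell)}\|\le2\lambda(\Delta+1)e^{-3\lambda/4}.$$

For Corollary 3.2, take $\lambda=20k\Delta$. By induction, all these errors are at most $1/(8k(\Delta+1))$ and all these Jacobians have norm at most $\frac12$. Hence $c^{(k)}$ is within $\frac18$ of $\min\{\operatorname{dist},k\}$, and $\|J_{\ell,\ell'}\|\le3$. The input is $(k+3)$-stable. Apply Theorem 2.1 with $L=k$ and $\varepsilon=\frac18$.

For Corollary 3.3, keep only the channel $s$, and take $\lambda=20$ and $\Delta=2$. The same induction shows that indicator inputs are $1$-stable for every $L$. On the ring with $2L$ nodes, let $s_0^{(0)}$ be the label and let all other inputs be zero.

By part 3 of Theorem 2.1, the simulating network transfers the label at level $1/P$. Its width is $O(\log L)$, and its weights and initial coordinates are $O(P)$. Theorem 2.2 gives $L\le(CP^2\log L)^C$, so $P\ge L^c$ for all large $L$. ∎
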